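# Identical Outputs in Peer-to-Peer Byzantine Optimization: A Sharp One-Quarter Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $n$ agents in a peer-to-peer (P2P) system hold convex cost functions, that up to $f<n/2$ of them are Byzantine faulty, and that the non-faulty costs have $2f$-redundancy. By exchanging gradients, each non-faulty agent can approximate the common minimum point as accurately as it likes, so approximate consensus comes for free. However, $f$-resilience asks for *identical* outputs. We ask whether the agents can stop with one and the same approximate minimum point.

They can if the dimension is one, or if $n>3f$. In every other case, we show that every randomized algorithm fails with probability at least $1/4$, however large its budget of rounds and exact gradient evaluations. This lower bound tends to one as $f/n$ tends to $1/2$. The constant is sharp: for $n=3f$, in any dimension, we give algorithms whose failure probabilities tend to $1/4$. The barrier is also purely information-theoretic. Against computationally bounded faulty agents, commitments make the failure probability at $n=3f$ arbitrarily small, without any trusted setup.

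## 1 Introduction

In distributed optimization, each of $n$ agents has a cost function $Q_i:\mathbb R^d\to\mathbb R$. An unknown set $\mathcal B$ of at most $f$ agents is Byzantine faulty. The remaining agents, denoted $\mathcal H$, wish to compute
$$x^*\in\arg\min_x\sum_{i\in\mathcal H}Q_i(x).$$

### 1.1 Byzantine fault-tolerance with identical outputs

Gupta and Vaidya [10] call a P2P algorithm *$f$-resilient* if the non-faulty agents output the same point (consensus) and this point is a minimum (validity). They work under the following condition from [9].

**Definition 1 ($2f$-redundancy).** For every $S\subseteq\mathcal H$ with $|S|\ge n-2f$, the functions $\sum_{i\in S}Q_i$ and $\sum_{i\in\mathcal H}Q_i$ have the same minimum points.

Their gradient method attains both properties in the limit. If it is stopped, the estimates are close but need not be equal. Agents that must all adopt the same model, or sign the same result, need equality. Rounding does not provide it, since $x^*$ may lie on the boundary between two rounding cells.

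For $n>3f$, the agents can finish by running Byzantine agreement. But $2f$-redundancy requires only $n>2f$, and it seems to leave nothing to disagree about, since all non-faulty costs are minimized at exactly the same point. This raises our question:

> Does $2f$-redundancy let the agents stop with identical, accurate outputs when $2f<n\le3f$? If not always, then with what probability?

**System architecture.** As in [10], the network is complete and synchronous. We also give the agents private links and private randomness. There is no shared randomness or other setup. The set $\mathcal B$ is fixed in advance. Faulty agents may collude, and may read the messages sent to them in a round before sending their own. They are computationally unbounded, except in Theorem 3.

**Definition 2 (Bounded gradient algorithm).** Such an algorithm has $T$ rounds. In each round, an agent

1. draws a fresh symbol from a fixed finite distribution,
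2. evaluates its own cost and gradient exactly at up to $N$ adaptively chosen points, and
3. sends arbitrary messages, which may contain real numbers.

Its output is a function of its final state. The finite bounds $T$ and $N$ may depend on all problem parameters, but not on the costs. An execution *fails* unless all non-faulty agents output the same point and this point is within distance $\epsilon$ of $x^*$.

The failure probability of an algorithm is its supremum over the admissible costs (Assumption 1 below), faulty sets and faulty behaviors. Let $\Delta(n,f,d)$ be the infimum of this probability over bounded gradient algorithms.

### 1.2 Summary of our contributions

**Theorem (Informal).** *Let $n>2f$, and let $m=\lfloor (n-f)/(n-2f)\rfloor$.*

- *If $d=1$ or $n>3f$, then $\Delta=0$.*
- *If $d\ge2$ and $n=3f$, then $\Delta=1/4$.*
- *If $d\ge2$ and $n\le3f$, then $\Delta\ge(1-1/m)\,m^{-1/(m-1)}\ge1/4$.*

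In particular, for $n=2f+1$ and $d\ge 2$, no algorithm guarantees success probability above $O((\log f)/f)$. With a trusted server, the same task is solvable deterministically for every $n>2f$. This separates the two architectures, even for costs whose condition number is arbitrarily close to one.

At $n=3f$, we also show that commitments remove the barrier against efficient faulty agents. We do not determine the exact value of $\Delta$ for $2f<n<3f$.

### 1.3 Related work

The P2P methods in [8, 10] are asymptotic, and their fault-tolerance margins force $f<n/3$. Liu, Gupta and Vaidya [14] transfer server-based algorithms to P2P systems through Byzantine broadcast, again for $f<n/3$.

The closest results concern agreement. Fischer, Lynch and Merritt [5] use a long ring of simulated agents to rule out *deterministic* agreement for $n\le3f$, even when the inputs are nearly equal. For *randomized* Byzantine agreement, Karlin and Yao [13] prove failure probability at least $1/3$. Graham and Yao [7] show that the optimal success probability for three generals is $(\sqrt5-1)/2$.

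These randomized bounds use a short chain of executions joining two opposite forced outputs. In our problem the algorithm can make the chain arbitrarily long by computing more accurately. A union bound along the chain then vanishes. For instance, the randomized ring attack of Cohen, Haitner, Omri and Rotem [3] loses a factor of order $T$. Such a loss can be real: randomization does overcome the ring impossibility for weak Byzantine agreement [6]. To our knowledge, neither a lower bound independent of the chain length nor the optimal constant was known for agreement on nearly equal inputs.

We use several existing ideas.

- Claim 5 extends to several parties a backward induction used for classical coin flipping [11, 12].
- Claim 4 is a resisting-oracle construction in the spirit of [15].
- Step 2 of our algorithm adapts crusader agreement [4] and the phase-king method [1].
- Our token rule has the Graham–Yao value on a path of three edges. Its values on longer paths are Shearer's local-lemma thresholds for paths [17].
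- Theorem 3 adapts Blum's coin flipping by commitments [2].

## 2 Proposed Algorithm

We assume the following throughout. The parameters $0<\lambda<\mu$ and $0<\epsilon<\xi$ are known to the agents, and $n>2f\ge2$.

**Assumption 1.** The non-faulty costs are convex, have $\mu$-Lipschitz gradients, and have $2f$-redundancy. The average of any $n-2f$ of them is $\lambda$-strongly convex. Their minimum point $x^*$ lies in $\mathcal X=[-\xi,\xi]^d$.

Strong convexity of these subsets makes redundancy quantitative, so that accuracy can be certified in bounded time. Comparing a set of $n-2f$ agents in $\mathcal H\setminus\{i\}$ with the same set enlarged by $i$ gives
$$\nabla Q_i(x^*)=0,\qquad i\in\mathcal H.\tag{1}$$

In the rest of this section, $n=3f$. The agents first attempt deterministic agreement. If the attempt fails, they learn a partition into three groups, one of which is exactly the faulty set. The leaders of the groups then try to move the disagreement onto a link that touches the faulty group.

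### 2.1 Notations and Definitions

Fix an integer $K\ge1$, and set
$$W=dK,\qquad L=5W,\qquad M=8W,\qquad \beta=\frac{\epsilon}{14W\sqrt d}.$$
Floors, maxima and minima of vectors are coordinate-wise. To *announce* is to send to all agents, including oneself. Missing or malformed messages are replaced by defaults.

**Partitions.** A *partition* divides the agents into three groups of size $f$. It is a *certificate* if one group equals $\mathcal B$. The *leader* of a group is its lowest-numbered member. The three leaders are arranged cyclically by number, so each has a left and a right neighbor.

A non-faulty agent's own group in a certificate is entirely non-faulty. Two distinct certificates have exactly one group in common, namely $\mathcal B$.

**The procedure $\mathsf{Echo}$.** Each agent announces an input bit, and then announces the list of $n$ bits it received. It returns $b$ if at least $2f$ received lists each contain $b$ at least $2f$ times. If neither bit qualifies, it returns $\bot$.

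In addition, agent $i$ *acquires* every partition $\{G,X,Y\}$ with $i\in G$ that has the following property. For all $x\in X$ and $y\in Y$, the bit that $x$ lists for $y$ differs from the bit that $i$ received from $y$. Acquired partitions are held forever.

**Labels.** A *label* is a pair $(u,r)\in\mathbb Z^d\times\{0,\dots,L\}$. Labels $(u,r)$ and $(u',r')$ are *compatible* if
$$\|u-u'\|_\infty\le1,\qquad |r-r'|\le1,\qquad\text{and}\qquad u=u'\ \text{ unless } r=r'=0.$$

**Segments.** Let $(u_j,r_j)_{j\in\mathbb Z}$ be a sequence in which consecutive labels are compatible. Define
$$h_j=\max_{|t|\le2W}\lfloor u_{j+t}/M\rfloor,\qquad y_j=\min_{|t|\le W}h_{j+t}.\tag{2}$$
Edge $j$ joins positions $j$ and $j+1$. It is a *jump* if $y_j\ne y_{j+1}$. For each jump $j$, mark the edges $j,\dots,j+K-1$.

A *segment* is a maximal run of marked edges, together with their endpoints. Distinct segments share no position. Claim 3 below shows that a segment has $D$ edges, where $K\le D\le W$. Its positions have *offsets* $0,\dots,D$. Its *left value* and *right value* are the values of $y$ at its two ends.

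For such a segment, let $\varphi=\pi/(D+2)$ and
$$q_j=\frac{\sin((j+2)\varphi)}{2\cos\varphi\,\sin((j+1)\varphi)},\qquad 0\le j\le D.$$
Then $q_0=1$ and $q_D=0$. For $0\le j<D$, the sine addition formula gives
$$1-q_{j+1}=\frac{\sin((j+1)\varphi)}{2\cos\varphi\,\sin((j+2)\varphi)},\qquad q_j(1-q_{j+1})=\frac1{4\cos^2\varphi}.\tag{3}$$
In particular, every $q_j$ lies in $[0,1]$.

### 2.2 Steps of the algorithm

**Step 1 (Estimation).** Fix a finite subset of $\mathcal X$ that comes within distance $\lambda\beta/(4\mu)$ of every point of $\mathcal X$. Each agent announces its gradients on this set. Agent $i$ picks a point $\hat x_i$ of the set at which at least $n-f$ received gradients have norm at most $\lambda\beta/4$. It lets $u_i$ be an integer vector nearest to $\hat x_i/\beta$.

**Step 2 (Attempted agreement).** Encode each coordinate of $u_i$ in a fixed Gray code, so that consecutive integers differ in one bit. For each bit $b$, in parallel, run phases $p=1,\dots,f+1$ as follows.

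1. Compute $z=\mathsf{Echo}(b)$.
2. For $v\in\{0,1\}$, compute $e_v=\mathsf{Echo}(\mathbf 1[z=v])$.
3. Agent $p$ announces $1$ if its $e_1\ne0$, and announces $0$ otherwise.
4. If $e_v=1$ for some $v$, set $b$ to the least such $v$. Otherwise, set $b$ to the bit received from $p$.

Replace $u_i$ by the decoded result.

**Step 3 (Spreading partitions).** Partitions acquired in Step 2 have acquisition time $0$. In rounds $t=1,\dots,L$, each agent announces the partitions it holds. It acquires a new partition $P$ at time $t$ if all members of some group of $P$ announce $P$ in that round.

Each agent then reports to everyone its partitions, their acquisition times, and $u_i$. It is

- *informed* if it holds at least two partitions, or holds one and a member of its own group reports a different one;
- *active* if it is not informed, holds a partition, and every member of its own group reports that partition;
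- *passive* otherwise.

An active agent assigns its group the label $(u,r)$. Here $u$ is the leader's vector, and $r$ is the latest acquisition time in the group.

**Step 4 (Election).** A passive agent sets $w_i=\lfloor u_i/M\rfloor$. An active leader does the following.

(a) It sets $z_0$ to its group's label. In round $t=1,\dots,L$, it sends $z_{-(t-1)}$ to the right and $z_{t-1}$ to the left. It sets $z_{-t}$ to the label received from the left if that label is compatible with $z_{-(t-1)}$, and to $z_{-(t-1)}$ otherwise. It defines $z_t$ symmetrically.

(b) It extends the sequence to $\mathbb Z$ by repeating the end labels, and computes the segments. If position $0$ lies on no segment, it sets $w_i=y_0$.

(c) Otherwise, let $j$ be the offset of position $0$. Further rounds are numbered $0,\dots,W$. In round $j$, the leader *takes the token* if $j=0$, or if its left neighbor sent a token in round $j-1$ and a fresh coin of bias $q_j$ lands heads. If it takes the token, it sends the token to the right and sets $w_i$ to the left value. Otherwise, it sets $w_i$ to the right value.

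The leader sends $w_i$ to its group, whose members adopt it.

**Step 5 (Output).** Each agent announces its status and, if defined, $w_i$. An informed agent identifies $\mathcal B$ from two distinct partitions. It copies $w$ from the lowest-numbered non-faulty agent that is not informed. If there is none, it uses $\lfloor u/M\rfloor$, where $u$ is the vector of the lowest-numbered non-faulty agent. Every agent outputs $\beta Mw_i$.

We make no attempt to minimize communication or computation. Any method that gives estimates within $\beta/4$ of $x^*$ can replace the search in Step 1.

## 3 Fault-Tolerance Property

We first record the guarantee of Step 1 and the easy cases. The proof is in Appendix A.

**Lemma 1.** *For every $n>2f$, Step 1 is well defined and $\|\hat x_i-x^*\|\le\beta/4$ for all $i\in\mathcal H$. If $d=1$ or $n>3f$, some deterministic bounded gradient algorithm never fails.*

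In particular, a trusted server can run Step 1 and distribute its result whenever $n>2f$.

**Theorem 1.** *Let $n=3f$. The algorithm of Section 2 takes $O(f+dK)$ rounds. Every non-faulty output is always within $\epsilon$ of $x^*$. These outputs are identical except with probability at most*
$$\frac1{4\cos^2(\pi/(K+2))}=\frac14+O(K^{-2}).$$
*This holds even if the faulty agents can read all links.*

**Theorem 2.** *Let $d\ge2$, $2f<n\le3f$ and $m=\lfloor(n-f)/(n-2f)\rfloor$. Every bounded gradient algorithm has failure probability at least*
$$\delta_m=\max_{0\le p\le1}p(1-p^{m-1})=\Big(1-\frac1m\Big)m^{-1/(m-1)}.$$
*This holds with private links, and even if each non-faulty cost is itself $\lambda$-strongly convex.*

Here $\delta_m\ge\delta_2=1/4$, and $1-\delta_m\le(1+\ln m)/m$. By truncation and Markov's inequality, Theorem 2 also covers algorithms whose numbers of rounds, evaluations and fair coin tosses are uniformly bounded only in expectation.

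**Corollary 1.** *For all $f\ge1$ and $d\ge2$, $\Delta(3f,f,d)=1/4$.*

**Theorem 3.** *Fix the problem parameters with $n=3f$, and fix $K$. Suppose there is a non-interactive, perfectly binding commitment scheme that is hiding against polynomial-size circuits. Then Step 4(c) can be replaced so that, against polynomial-size faulty agents, the failure probability is at most $1/K$ plus a negligible function of the security parameter. The algorithm still takes $O(f+dK)$ rounds and needs no setup.*

## 4 Proof of Theorem 1

We use three deterministic claims, proved in Appendix B.

> **Claim 1.** Every partition held by a non-faulty agent is a certificate. After Step 2, for all $i,j\in\mathcal H$, we have $\|u_i-x^*/\beta\|_\infty\le3/4$ and $\|u_i-u_j\|_\infty\le1$. If these vectors are not all equal, then all non-faulty agents hold a common partition at time $0$.

> **Claim 2.** (a) If a non-faulty agent is active, its whole group is non-faulty and active, with the same partition and label. There are at most two such groups. If there are two, they belong to the same partition and have compatible labels.
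>
> (b) If a non-faulty agent is passive, then all non-faulty $u_i$ are equal, and every active group has $r=L$.

> **Claim 3.** In any compatible sequence, every segment has between $K$ and $W$ edges. The labels within distance $L$ of a position determine its value $y$ and whether it lies on a segment. If it does, they also determine its offset and the segment's length and end values.

The number of rounds is immediate from the description.

**Validity.** Each coordinate of an active leader's $w$ is the corresponding coordinate of $\lfloor u'/M\rfloor$ for some label $(u',r')$ in its sequence. By compatibility, $u'$ is within $L$ of the leader's vector $u$ in every coordinate. Hence $\|Mw-u\|_\infty\le L+M=13W$.

Every other non-faulty output is copied from such a leader, or uses $\lfloor u/M\rfloor$ for a non-faulty vector $u$. Here we use Claim 1, which ensures that informed agents identify $\mathcal B$ correctly. Therefore
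$$\|\beta Mw_i-x^*\|\le\beta(13W+1)\sqrt d\le\epsilon.$$

**Consensus.** Informed agents copy a non-faulty agent that is not informed, or else all make the same choice. So it suffices to consider the active and passive agents.

Suppose first that some agent is passive. By Claim 2(b), all non-faulty vectors equal some $u$, and every active leader has $r_0=L$. In that leader's sequence, $r_j\ge L-|j|>0$ for $|j|<L$. By compatibility, all its vectors equal $u$, so there are no jumps. Every active or passive agent therefore chooses $\lfloor u/M\rfloor$.

If no agent is passive and there is at most one active group, consensus is immediate.

It remains to consider two active groups. Call their leaders $A$ and $B$, where $B$ is the right neighbor of $A$. Their labels are compatible. Induction on $t$ shows that neither rejects a label from the other, and that
$$z^B_{-t}=z^A_{-(t-1)},\qquad z^A_t=z^B_{t-1},\qquad 1\le t\le L.$$
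So their windows belong to a single compatible sequence, with $A$ at position $0$ and $B$ at position $1$. By Claim 3, both compute their data as they would in this common sequence. All of this is fixed before any coin is tossed.

If edge $0$ is unmarked, then $y_0=y_1$. Either $A$ is on no segment, or it is the right end of one. As $q_D=0$, it chooses $y_0$ in both cases. Similarly, $B$ is on no segment or is the left end of one, and chooses $y_1$. They agree.

If edge $0$ is marked, the leaders have offsets $j$ and $j+1$ in the same segment. Leader $B$ can take the token only if $A$ does. So disagreement requires that $A$'s coin lands heads (certain when $j=0$) and that $B$'s coin lands tails. By (3), the probability of this is
$$q_j(1-q_{j+1})=\frac1{4\cos^2(\pi/(D+2))}\le\frac1{4\cos^2(\pi/(K+2))}.\qquad\blacksquare$$

## 5 Proof of Theorem 2

Fix an algorithm. We first build a chain of costs whose minimum points move across $\mathcal X$. The difficulty is that $2f$-redundancy requires neighboring costs to have exactly the same minimum point. Claim 4 says that the algorithm cannot tell that they do not.

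> **Claim 4.** Let $d\ge2$. There are finite message sets $\mathcal A_1,\dots,\mathcal A_T$ containing the empty message, an integer $\Lambda\ge2$, points $a_0,\dots,a_\Lambda\in\mathcal X$, and functions $\Phi_0,\dots,\Phi_\Lambda$ with the following properties. Say that an agent runs *at level $\ell$* if its cost is $\Phi_\ell$ and the messages it receives in each round $t$ lie in $\mathcal A_t$.
>
> (i) At every level, the messages an agent sends in round $t$ lie in $\mathcal A_t$.
>
> (ii) Let $\ell<\Lambda$ and $\ell'\in\{\ell,\ell+1\}$. Some $\lambda$-strongly convex function with $\mu$-Lipschitz gradient and minimum point $a_\ell$ has the same value and gradient as $\Phi_{\ell'}$ at every point evaluated in any run at level $\ell'$.
>
> (iii) $a_0[1]<-\epsilon$ and $a_{\Lambda-1}[1]>\epsilon$.

The second claim lets us combine attacks on different groups. A *machine* has finite private randomness and communicates for $T$ rounds over finite alphabets. In each round it sends before it receives. At the end it produces a bit. It *guarantees* $p$ if this bit is $1$ with probability at least $p$ against every environment, including those that see its messages of the current round before replying.

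> **Claim 5.** Let machines with independent randomness guarantee $p_1,\dots,p_k$, and let them communicate with each other. For every nondecreasing $g:\{0,1\}^k\to\mathbb R$, the expectation of $g$ on their bits is at least its expectation on independent bits with means $p_1,\dots,p_k$.

Claims 4 and 5 are proved in Appendices C and D.

**A game for each group.** A *split* $(G,X,Y)$ divides the agents into sets of sizes $n-2f$, $f$ and $f$. For each split and level $\ell$, consider the following game.

The members of $G$ run the algorithm at level $\ell$. The first player chooses all messages from $X$ to $G$. It sees only the messages from $G$ to $X$, including those of the current round. The second player does the same for $Y$. Both use the sets $\mathcal A_t$.

Call $G$ *negative* if the output of its lowest-numbered member has negative first coordinate, and *positive* otherwise. By convention, $G$ is always negative at level $0$ and always positive at level $\Lambda$. The first player maximizes the probability that $G$ is negative, and the second minimizes it.

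By Claim 4(i), the game is finite. By the minimax theorem, it has a value and optimal mixed strategies. Let $v_\ell$ be the least value over all splits at level $\ell$. Then $v_0=1$ and $v_\Lambda=0$. Fix $p\in(0,1)$, and choose $\ell$ with
$$v_\ell\ge1-p>v_{\ell+1}.\tag{4}$$

**The instance.** Choose a split $(G_m,X,Y)$ whose value at level $\ell+1$ is below $1-p$. Let $\mathcal B=Y$ and $\mathcal H=G_m\cup X$. As $(m-1)(n-2f)\le f$, the set $X$ contains disjoint groups $G_1,\dots,G_{m-1}$ of size $n-2f$.

Use Claim 4(ii) to assign costs so that $X$ behaves as at level $\ell$, and $G_m$ as at level $\ell+1$. All these costs have the unique minimum point $a_\ell$, so Assumption 1 holds.

**The attack.** The faulty agents use the following strategies, with independent randomness.

- Toward $G_m$, they play an optimal second-player strategy for $(G_m,X,Y)$ at level $\ell+1$.
- Toward $G_j$ with $j<m$, they play an optimal first-player strategy for $(G_j,Y,\mathcal H\setminus G_j)$ at level $\ell$.
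- Toward the remaining agents, they send empty messages.

The attack uses only messages addressed to faulty agents.

Regard $G_j$, together with the strategy directed at it, as one machine whose environment is $\mathcal H\setminus G_j$. For $j<m$, let its bit $b_j$ indicate that $G_j$ is negative. Let $b_m$ indicate that $G_m$ is positive. By (4), these machines guarantee $1-p,\dots,1-p$ and $p$, respectively. The remaining non-faulty agents form one more machine, whose bit we ignore. Claim 5 gives
$$\Pr\big[b_m\wedge(b_1\vee\dots\vee b_{m-1})\big]\ge p(1-p^{m-1}).$$

On this event, one non-faulty group is positive and another is negative. This cannot happen in a successful execution. For $0<\ell<\Lambda-1$, it contradicts equality of the outputs. For $\ell=0$ or $\ell=\Lambda-1$, Claim 4(iii) shows that every output within $\epsilon$ of $a_\ell$ has the sign prescribed by our convention, so it contradicts accuracy.

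Taking $p=m^{-1/(m-1)}$ proves the theorem. $\blacksquare$

## 6 Proof of Theorem 3

Replace Step 4(c) by three passes of $W+1$ rounds each. A leader at offset $j$ acts in round $j$ of a rightward pass, and in round $D-j$ of a leftward pass.

1. *Rightward.* It receives commitments $c_0,\dots,c_{j-1}$. It draws $s_j$ uniformly from $\mathbb Z_D$, appends a commitment $c_j$ to $s_j$, and forwards the list.
2. *Leftward.* It receives $t_{j+1}\in\mathbb Z_D$, where $t_{D+1}=0$, and sends $t_j=t_{j+1}+s_j$.
3. *Rightward.* It receives openings of $c_0,\dots,c_{j-1}$. If one is missing or invalid, it chooses the right value and sends nothing. Otherwise, it computes $\sigma=s_0+\dots+s_{j-1}+t_j \bmod D$. It chooses the left value if $j\le\sigma$, and the right value if not. It forwards the openings together with its own.

Offset $0$ always chooses the left value, and offset $D$ always chooses the right value. So Section 4 applies unchanged up to the case of non-faulty leaders at offsets $j$ and $j+1$.

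If the check at offset $j$ fails, both choose the right value. Otherwise they compute the same $\sigma$, and can disagree only if $\sigma=j$, that is,
$$s_j=j-(s_0+\dots+s_{j-1})-s_{j+1}-t_{j+2}\pmod D.$$

Condition on the history before $s_j$ is drawn. By perfect binding, it fixes the only values to which $c_0,\dots,c_{j-1}$ can be opened. Give these values and the faulty agents' state to a circuit as advice. The value $s_{j+1}$ is independent of $s_j$. The value $t_{j+2}$ is computed from a view that depends on $s_j$ only through $c_j$. So the right-hand side is a polynomial-size prediction of $s_j$ from $c_j$. By hiding, it is correct with probability at most $1/D$ plus a negligible term. Finally, $D\ge K$. $\blacksquare$

## 7 Summary

Under $2f$-redundancy, accuracy and exact consensus have different fault thresholds. Accurate outputs need only $n>2f$. Identical accurate outputs, with small failure probability in dimension at least two, need $n>3f$. At $n=3f$ the optimal failure probability is exactly $1/4$, and commitments make it arbitrarily small against efficient faulty agents.

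Two questions remain open for $2f<n<3f$: whether $\delta_m$ is the optimal failure probability, and whether cryptography helps there as well.

## References

1. P. Berman, J. Garay and K. Perry. Towards optimal distributed consensus. FOCS, 1989.
2. M. Blum. Coin flipping by telephone. *SIGACT News*, 1983.
3. R. Cohen, I. Haitner, E. Omri and L. Rotem. Characterization of secure multiparty computation without broadcast. *J. Cryptology*, 2018. arXiv:2105.00732.
4. D. Dolev. The Byzantine generals strike again. *J. Algorithms*, 1982.
5. M. Fischer, N. Lynch and M. Merritt. Easy impossibility proofs for distributed consensus problems. *Distributed Computing*, 1986.
6. M. Fitzi, D. Gottesman, M. Hirt, T. Holenstein and A. Smith. Detectable Byzantine agreement secure against faulty majorities. PODC, 2002.
7. R. Graham and A. Yao. On the improbability of reaching Byzantine agreements. STOC, 1989.
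8. N. Gupta, T. Doan and N. Vaidya. Byzantine fault-tolerance in decentralized optimization under minimal redundancy. arXiv:2009.14763.
9. N. Gupta and N. Vaidya. Fault-tolerance in distributed optimization: The case of redundancy. PODC, 2020.
10. N. Gupta and N. Vaidya. Byzantine fault-tolerance in peer-to-peer distributed gradient-descent. arXiv:2101.12316.
11. E. Hänggi and J. Wullschleger. Tight bounds for classical and quantum coin flipping. TCC, 2011. arXiv:1009.4741.
12. D. Hofheinz, J. Müller-Quade and D. Unruh. On the (im-)possibility of extending coin toss. EUROCRYPT, 2006.
13. A. Karlin and A. Yao. Probabilistic lower bounds for Byzantine agreement. Manuscript, 1986.
14. S. Liu, N. Gupta and N. Vaidya. Approximate Byzantine fault-tolerance in distributed optimization. arXiv:2101.09337.
15. A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
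16. M. Pease, R. Shostak and L. Lamport. Reaching agreement in the presence of faults. *J. ACM*, 1980.
17. J. Shearer. On a problem of Spencer. *Combinatorica*, 1985.

## A Appendix: Proof of Lemma 1

**Step 1.** By (1) and the Lipschitz condition, the point of the finite set nearest to $x^*$ passes the test. At any point that passes, at least $n-2f$ non-faulty gradients have norm at most $\lambda\beta/4$. Strong convexity of the average of $n-2f$ of these costs puts the point within $\beta/4$ of $x^*$.

It follows that $\|u_i-x^*/\beta\|_\infty\le3/4$. So in each coordinate, the non-faulty values lie among two consecutive integers, whose Gray codes differ in one bit.

**The case $n>3f$.** There is a deterministic protocol in which all non-faulty agents decide the same bit, and decide their common input if they have one [16]. Apply it to every bit of the encoding of $u_i$. All agents obtain the same $u$, each coordinate of which was held by a non-faulty agent. They output $\beta u$.

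**The case $d=1$.** At a common point $x$, each agent announces whether $Q_i'(x)>0$. If $x\le x^*$, no non-faulty agent says yes, by (1) and convexity. If $x>x^*$, all non-faulty derivatives are nonnegative, and by strong convexity at most $n-2f-1$ of them vanish. So at least $f+1$ non-faulty agents say yes.

Thus every non-faulty agent receives more than $f$ positive answers exactly when $x>x^*$. They can all perform the same bisection of $[-\xi,\xi]$. $\blacksquare$

## B Appendix: Proofs of Claims 1, 2 and 3

**Proof of Claim 1.** Suppose that a non-faulty agent acquires $\{G,X,Y\}$ in $\mathsf{Echo}$. Every pair in $X\times Y$ contains a faulty agent. Hence $X\subseteq\mathcal B$ or $Y\subseteq\mathcal B$, and the partition is a certificate. In Step 3, an announcing group either equals $\mathcal B$ or contains a non-faulty holder of the partition. By induction, all acquired partitions are certificates.

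If all non-faulty inputs to $\mathsf{Echo}$ equal $b$, then all non-faulty agents return $b$. Therefore a phase preserves a unanimous bit. By Appendix A, each decoded coordinate is one of the non-faulty values from Step 1. This gives the two distance bounds.

Call an invocation of $\mathsf{Echo}$ *conflicting* if one non-faulty agent returns $0$ and another returns $1$. In that case, let $A_b$ be the set of non-faulty agents whose lists contain $b$ at least $2f$ times. The sets $A_0$ and $A_1$ are disjoint, and each has at least $2f-|\mathcal B|$ members. As $|\mathcal H|=3f-|\mathcal B|$, this forces
$$|\mathcal B|=|A_0|=|A_1|=f.$$
A list from $A_0$ and a list from $A_1$ differ in at least $f$ entries. They can differ only in the entries of faulty agents, so they differ in all of these. Every non-faulty agent therefore acquires $\{A_0,A_1,\mathcal B\}$.

It remains to show that the vectors become equal if no invocation is conflicting. Consider a phase in which agent $p$ is non-faulty. If no non-faulty agent has $e_0=1$ or $e_1=1$, all adopt the bit of $p$.

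Otherwise, suppose that one has $e_v=1$. Then some non-faulty agent has $z=v$, so none has $z=1-v$. Hence all have $e_{1-v}=0$. As there is no conflict, all also have $e_v\ne0$. So $p$ announces $v$, and everyone adopts $v$.

In both cases the bit becomes unanimous, and later phases preserve it. $\blacksquare$

**Proof of Claim 2.** We begin with two observations.

First, if all non-faulty agents hold a common partition $P$, then none is passive. Indeed, one that is not informed holds only $P$, and its whole group reports $P$.

Second, if an active group has partition $P$ and $r<L$, then all its members announce $P$ in round $r+1$. So all non-faulty agents hold $P$ by time $r+1$.

These observations and Claim 1 give (b).

For (a), the group of an active agent is non-faulty, and each of its members holds exactly the same single partition. They receive the same reports from each other, so all are active with the same label. Distinct active groups are therefore disjoint. As $|\mathcal H|=2f$, there are at most two. If there are two, the partition of each consists of these two groups and $\mathcal B$.

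Their vectors differ by at most one in each coordinate, by Claim 1. The second observation gives $|r-r'|\le1$. If the vectors differ, Claim 1 gives a partition held by all at time $0$. It is their only partition, so $r=r'=0$. $\blacksquare$

**Proof of Claim 3.** Fix a coordinate and an integer $\theta$. By (2), each maximal run of $\{j:h_j\ge\theta\}$ has at least $4W+1$ positions. The set $\{j:y_j\ge\theta\}$ is obtained by removing $W$ positions from each end of each run. Its complement is a union of intervals of $2W+1$ positions. So all maximal runs of this set, and of its complement, have at least $2W+1$ positions.

Suppose that this coordinate of $y$ changes at two successive edges $j<j'$ with $j'-j\le W$. The values $y_j,\dots,y_{j'+1}$ depend on a window of diameter at most $7W+1\le M$. In that window, $\lfloor u/M\rfloor$ takes at most two consecutive values, say $\theta-1$ and $\theta$. Then $j+1,\dots,j'$ is a maximal run as above with at most $W$ positions, a contradiction. So changes of one coordinate are more than $W$ apart.

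Successive jumps in a segment are at most $K$ apart. Among $d+1$ successive jumps, two would change the same coordinate within distance $dK=W$. Hence a segment has at most $d$ jumps, and between $K$ and $W$ edges.

A segment through position $0$ is thus determined by the marks on edges $-W-1,\dots,W$. These marks and the segment's end values depend only on $y_j$ for $|j|\le2W$. By (2), those depend only on the labels within distance $5W=L$. $\blacksquare$

## C Appendix: Proof of Claim 4

**A family of costs.** Fix a smooth function $\chi:\mathbb R^d\to[0,1]$ that equals $1$ for $\|x\|\le1/2$ and $0$ for $\|x\|\ge1$. Let
$$C=2\sup\|\nabla\chi\|+\sup\|\nabla^2\chi\|,\qquad \nu=\frac{\lambda+\mu}2,\qquad \rho_s=8^{-s}.$$
Choose $0<\theta\le1/8$ with $\nu C\theta\le(\mu-\lambda)/2$.

A *name* is a finite sequence $c=(c_0,\dots,c_J)$ in $\mathbb R^d$ with $\|c_{s+1}-c_s\|\le\theta\rho_s$. Define
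$$Q_c(x)=\frac\nu2\|x-c_0\|^2-\nu\sum_{s<J}\langle c_{s+1}-c_s,\,x-c_s\rangle\,\chi\Big(\frac{x-c_s}{\rho_s}\Big).$$

The Hessian of the $s$-th summand has norm at most $C\theta$. It vanishes outside the annulus $\rho_s/2\le\|x-c_s\|\le\rho_s$. For $s'>s$,
$$\|c_{s'}-c_s\|+\rho_{s'}\le\rho_s/7+\rho_s/8<\rho_s/2.$$
So the annuli are disjoint, and $\lambda I\preceq\nabla^2Q_c\preceq\mu I$.

Near $c_J$, all cutoffs equal one and $\nabla Q_c(x)=\nu(x-c_J)$. Hence $c_J$ is the minimum point. Also, appending terms to $c$ changes $Q_c$ only within distance $\rho_J$ of $c_J$.

**A line segment that is never evaluated.** Given a family of costs, define its message sets recursively. The set for round $t$ consists of the empty message and every message that any agent can send in round $t$, with any random symbols and any cost in the family, after receiving messages from the earlier sets. For a finite family, these sets and the set of evaluated points are finite. For a countable family, they are countable.

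Apply this to all costs $Q_c$ with rational names, and let $\mathcal D$ be the countable set of evaluated points. Choose $\eta\in(-\xi,\xi)$ that is not the second coordinate of any point of $\mathcal D$. Then
$$\gamma=\{(t,\eta,0,\dots,0):|t|\le\xi\}$$
avoids $\mathcal D$. This is the only use of $d\ge2$.

**Evaluations reveal only finitely many terms of a name.** For each $s$, fix a finite set of rational points that comes within $\theta\rho_s/2$ of every point of $\gamma$. For $a\in\gamma$, let $[a]_s$ be a nearest one. Then $([a]_0,\dots,[a]_J)$ is a rational name. Call its cost $\Phi_a^J$.

For each $J$, the family $\{\Phi_a^J:a\in\gamma\}$ is finite. Consider the runs defined by this family and its message sets. We may assume that each agent makes exactly $N$ evaluations per round.

We show, by induction over the $TN$ evaluations, that there is a $J'$ with the following property. For every $a$, the set of partial runs with cost $\Phi_a^J$ up to the current evaluation is the same for all $J\ge J'$.

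Suppose this holds just before an evaluation. The points that can be evaluated next form a finite subset of $\mathcal D$, independent of $J\ge J'$. This set has positive distance from the compact set $\gamma$. Increase $J'$ until the distance exceeds $2\rho_{J'}$. For $J\ge J'$, the functions $\Phi_a^J$ and $\Phi_a^{J'}$ agree near these points, so the answers do not depend on $J$. The partial runs at the end of a round determine its message set, which is then independent of $J$ as well. This completes the induction.

Let $J$ be the final value of $J'$, and let $\mathcal A_t$ be the corresponding message sets. Every evaluated point is farther than $2\rho_J$ from $\gamma$.

**The chain.** Take equally spaced points $a_0,\dots,a_\Lambda$ from the left end of $\gamma$ to the right end, with spacing less than $\min\{\theta\rho_J/2,\ \xi-\epsilon\}$. Set $\Phi_\ell=\Phi^J_{a_\ell}$. Then $\Lambda\ge2$, and (i) and (iii) hold.

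For (ii), we have $\|a_\ell-[a_{\ell'}]_J\|\le\theta\rho_J$. So
$$([a_{\ell'}]_0,\dots,[a_{\ell'}]_J,\,a_\ell)$$
is a name. Its cost has minimum point $a_\ell$. It differs from $\Phi_{\ell'}$ only within distance $2\rho_J$ of $\gamma$, where nothing is evaluated. $\blacksquare$

## D Appendix: Proof of Claim 5

Let $\tau$ be a possible history of the messages sent and received by machine $j$. Given $\tau$, its randomness has the original law conditioned on producing those outgoing messages in response to those incoming ones. This law does not depend on the environment.

Define $s_j$ by backward induction. At a complete history, it is the conditional probability that the machine's bit is $1$. Writing $o$ and $\iota$ for the next outgoing and incoming messages, let
$$s_j(\tau)=\sum_o\Pr(o\mid\tau)\,s_j(\tau,o),\qquad s_j(\tau,o)=\min_\iota s_j(\tau,o,\iota).$$
Choosing the minimizing $\iota$ at every step is a permitted environment. Hence $s_j(\varnothing)\ge p_j$.

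Now run the machines together. A joint history imposes a separate condition on each machine's randomness. So, given the joint history, their random variables are independent, each with the law described above.

Let $\bar g(s_1,\dots,s_k)$ be the expectation of $g$ on independent bits with means $s_1,\dots,s_k$. It is multilinear and nondecreasing. When the machines send, the conditional expectation of $\bar g(s_1,\dots,s_k)$ is unchanged, by independence and multilinearity. When the messages are delivered, no $s_j$ decreases, so $\bar g$ does not decrease. At the end, $\bar g$ equals the conditional expectation of $g$ on the machines' bits. Therefore
$$\mathbb E\,g\ \ge\ \bar g\big(s_1(\varnothing),\dots,s_k(\varnothing)\big)\ \ge\ \bar g(p_1,\dots,p_k).\qquad\blacksquare$$
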